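# Minimax Rates of Data-Driven Partitions for Divergence Estimation with a Hölder Likelihood Ratio That May Vanish

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study estimation of the divergence $D(P\|Q)$ from independent samples when $Q$ is an arbitrary unknown distribution on $[0,1]^d$ and $dP/dQ$ lies in a known Hölder ball of order $\beta>0$ and sufficiently large radius. The ratio may vanish. With $n$ observations from each distribution, the minimax root mean squared error has exact order $n^{-\beta/(\beta+d)}(\log n)^{-(\beta+2d)/(\beta+d)}+n^{-1/2}$. An estimate built on a data-dependent partition attains it. With $m$ observations from $Q$, the terms $m^{-1/2}$ and $m^{-\beta/d}$ are added, the second being determined up to a logarithmic factor. As a corollary, we obtain the exact rate of differential entropy estimation over these Hölder balls for every $\beta$.**

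## I. Introduction

Consider probability measures $P\ll Q$ on $\Omega=[0,1]^d$, with likelihood ratio $r=dP/dQ$. Their divergence is

$$D(P\|Q)=\int r\log r\,dQ. \tag{1}$$

It governs error exponents in hypothesis testing and large deviations [1]. In practice it must be estimated from $n$ observations of $P$ and $m$ observations of the reference measure $Q$.

Wang, Kulkarni and Verdú [2] and Silva and Narayanan [3], [4] use histograms whose cells must contain enough points of the reference sample. Such cells require no smoothness of $Q$. Their results are consistency statements, and in [3] $n$ tends to infinity before $m$. Two questions remain: what accuracy is possible when nothing is known about $Q$, and how large must each sample be? We address both under the single assumption that $r$ is $\beta$-Hölder.

Existing rates require more. Those of [5], [6] assume regularity of both densities. Nguyen *et al.* [7] and Holzmann and Meister [8] place the smoothness on the ratio and reach $n^{-1/2}$ for $\beta>d/2$, with the ratio bounded away from zero. The latter also bound the local mass of $Q$ from below. Finite alphabets are treated in [9], [10].

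When $Q$ is known and uniform, (1) is minus the differential entropy. For densities that may vanish, Han *et al.* [11] found the rate $(n\log n)^{-\beta/(\beta+d)}+n^{-1/2}$ for $\beta\le2$ over Lipschitz balls, in which smoothness is measured in an integral norm. For Hölder balls, the known lower bound [11], [12] is $\rho(n)+n^{-1/2}$, where

$$\rho(n)=n^{-\beta/(\beta+d)}(\log n)^{-(\beta+2d)/(\beta+d)}. \tag{2}$$

To our knowledge, both this gap and the case $\beta>2$ were open even for known $Q$.

We prove that, for every $\beta>0$, every sufficiently large Hölder radius and arbitrary unknown $Q$, the minimax error satisfies

$$\begin{aligned}
R(n,m)&\gtrsim \rho(n)+n^{-1/2}+m^{-1/2}+(m\log m)^{-\beta/d},\\
R(n,m)&\lesssim \rho(n)+n^{-1/2}+m^{-1/2}+m^{-\beta/d}(\log m)^{\kappa},
\end{aligned} \tag{3}$$

with $\kappa$ depending only on $\beta/d$. In particular, the bounds agree when $m=n$.

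The upper bound rests on two devices. The first writes a local polynomial estimate of $r$, for any $Q$, as a bounded combination of histogram ratios. It uses the maximal-volume argument behind barycentric spanners [13]. The second estimates a polynomial in $r$ of degree proportional to $\log n$ by treating the resolution as a complex variable. It extends to growing degree the truncation across resolutions used for cubic functionals in [14]. Polynomial approximation of the functional, and the dual method of moment matching, are taken from [11], [15]–[17].

### A. Preliminaries

Put $s=\beta/d$. For $L\ge1$, let $\mathcal H(\beta,L)$ contain the nonnegative functions on $\Omega$ whose partial derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $L$, those of the highest order being Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. Let $\mathcal P$ contain all pairs of Borel probability measures with $dP=r\,dQ$ for some $r\in\mathcal H(\beta,L)$. The measure $Q$ may be singular or have atoms. On $\mathcal P$ we have $0\le D(P\|Q)\le\log L$.

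Given mutually independent $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_m\sim Q$, define

$$R(n,m)=\inf_{\hat D}\sup_{(P,Q)\in\mathcal P}\big(\mathbb E(\hat D-D(P\|Q))^2\big)^{1/2}.$$

Estimates may be randomized, since averaging out the randomization does not increase the risk. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\beta,d,L$.

There are $k_l=2^{ld}$ dyadic cubes of level $l$, which we take to form nested partitions of $\Omega$. By Taylor's theorem there is a constant $L_1\ge L$ such that, on each of these cubes, $r$ is within

$$\delta_l=L_12^{-l\beta}=L_1k_l^{-s}$$

of a polynomial of degree less than $\beta$. Let $p$ be the dimension of the space of these polynomials.

A *Poisson sample of intensity $t$* is a Poisson process with mean measure $tP$. Its empirical measure $\hat P$ is its counting measure divided by $t$. Thus $\int f\,d\hat P$ has mean $\int f\,dP$ and variance $t^{-1}\int f^2dP$.

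We use two groups of known results.

LEMMA 1: (Vapnik and Chervonenkis; see [18, Thm. 5.1]) Let $\hat Q$ be the empirical measure of $N\ge2$ independent observations of $Q$. For a class of sets of VC dimension at most $V\ge1$, with probability at least $1-\eta$ every set $H$ in the class satisfies

$$|\hat Q(H)-Q(H)|\le\big(w\max\{\hat Q(H),w\}\big)^{1/2}, \tag{4}$$

provided $w\ge C(V\log N+\log(1/\eta))/N$, where $C$ is universal.

LEMMA 2: ([19]; see also [16], [17]) Let $E_J(f;I)$ be the error of best uniform approximation of a continuous $f$ on a compact interval $I$ by polynomials of degree at most $J\ge2$.

- **i)** $E_J(y\log y;[0,1])\asymp J^{-2}$.
- **ii)** $E_J(t_0/t;[t_0,1])=\frac{1-t_0}{2}\big(\frac{1-\sqrt{t_0}}{1+\sqrt{t_0}}\big)^J$ for $0<t_0<1$.
- **iii)** There are two probability measures on $I$ with equal moments up to order $J$ whose integrals of $f$ differ by $2E_J(f;I)$.
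- **iv)** A polynomial of degree at most $J$ that is bounded by $1$ on $[0,1]$ has coefficients bounded by $6^J$. Its derivative is bounded by $2J^2$ on $[0,1]$.

## II. Data-Dependent Partition for Minimax Divergence Estimation

### A. Cells with Enough Reference Samples

A *cap* of $E\subset\Omega$ is a set $E\cap\{\pi>0\}$, where $\pi$ is a polynomial of degree less than $\beta$. The next lemma recovers polynomials from their averages over a few caps, whatever the measure.

LEMMA 3: Let $\hat Q$ be a finitely supported measure, $E\subset\Omega$ and $w>0$. There are at most $p$ caps $H_i$ of $E$ with $\hat Q(H_i)\ge w$, and a union $E'$ of $2p$ caps, each of mass less than $w$, with the following property. For each $x\in E\setminus E'$ there are $c_i(x)\in[-1,1]$ such that

$$\pi(x)=\sum_i\frac{c_i(x)}{\hat Q(H_i)}\int_{H_i}\pi\,d\hat Q \tag{5}$$

for every polynomial $\pi$ of degree less than $\beta$.

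*Proof:* Let $\psi(x)\in\mathbb R^p$ list the monomials. The averages of $\psi$ over caps of mass at least $w$ form a finite set $Z$. Among its elements choose a basis $(z_i)$ of its span with maximal volume, and let $H_i$ be corresponding caps. By Cramer's rule,

$$Z\subset\mathcal K=\Big\{\sum_i c_iz_i:|c_i|\le1\Big\}.$$

If $Z$ is empty, take $\mathcal K=\{0\}$.

Complete $(z_i)$ to a basis of $\mathbb R^p$. The complement of $\mathcal K$ is a union of $2p$ open half-spaces: $\pm c_i>1$ for the original coordinates and $\pm c_i>0$ for the added ones. The preimage of each in $E$ is a cap. If this cap had mass at least $w$, its average would belong both to the half-space and to $\mathcal K$, which is impossible. Let $E'$ be the union of these caps. Off $E'$ we have $\psi(x)\in\mathcal K$, which is (5). ■

We say that the points of $E\setminus E'$ are *$w$-covered*.

Now fix $\hat Q$, a set $S$, a level $l$ and a number $w_0\in(0,1]$. Apply Lemma 3 to $E=S\cap C$, for every level-$l$ cube $C$ and every

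$$w\in W=\{w_0,2w_0,4w_0,\dots\}\cap(0,1].$$

The *depth* of $x\in S$ is the largest $w\in W$ for which $x$ is $w$-covered, or zero if there is none. Using the caps and coefficients for that $w$, define for a measure $\nu$

$$T\nu(x)=\sum_ic_i(x)\frac{\nu(H_i)}{\hat Q(H_i)}. \tag{6}$$

At depth zero set $T\nu(x)=0$.

### B. The Partition and the Estimate

Write

$$\lambda=\log n,\qquad \tau=(\lambda/n)^{s/(1+s)},\qquad k=\tau^{-1/s}=n\tau/\lambda, \tag{7}$$

so that $\rho(n)=\tau/\lambda^2$. Set $\alpha=6(1+2s)$, $\gamma=(\alpha+4)/s$ and $b=3\alpha+2\gamma+10$. For the construction, assume that $n$ is large and

$$k\lambda^b\le m\le n. \tag{8}$$

Other sample sizes will be reduced to this case. Define three levels by

$$j_1=\max\{j:\delta_j\ge\tau\lambda^\alpha\},\qquad j_*=\max\{j:\delta_j\ge\tau\},\qquad l_*=\min\{l:\delta_l\le\tau\lambda^{-4}\}.$$

Let $a=2^{-\beta}/4$ and $K=270p^2/a^2$, and fix an integer $q$ with $(p+1)2^{-q\beta}\le a/3$. Finally, put

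$$w_0=C_0\lambda^2/m,\qquad J=\lfloor c_0\lambda\rfloor,\qquad M=\lceil C_1J\rceil.$$

The constants $C_0$, $C_1$ and $c_0\le1$ are chosen in that order in the proofs. For large $n$ we have $0<j_1<j_*<l_*-q$, and

$$j_*\asymp\lambda,\quad k_{j_*}\asymp k,\quad \frac{\delta_{j_1}}{\delta_{l_*}}\asymp\lambda^{\alpha+4},\quad \frac{k_{l_*}}{k_{j_1}}\asymp\lambda^\gamma,\quad w_0\lesssim\frac{\lambda^{2-b}}{k}. \tag{9}$$

*Sample splitting.* From the $Y_i$ form independent empirical measures $\hat Q_j$, $0\le j<j_*$, each of size $\lfloor m/(2j_*)\rfloor$, and $\hat Q^\circ$ of size $\lfloor m/2\rfloor$. From the $X_i$ form the following independent Poisson samples:

- $\hat P_j$, $0\le j<j_*$, of intensity $n_j=n/(16(j_*-j)^2)$;
- $\hat P'$ and $\hat P^\circ$, each of intensity $n/8$;
- $\hat P^{(1)},\dots,\hat P^{(J)}$, each of intensity $n/(8J)$.

The total intensity is below $n/2$. If more than $n$ observations are required, we output zero. This event has probability exponentially small in $n$, so the analysis may assume an unlimited supply.

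*The partition.* We sort points by the order of magnitude of $r$. Start with $S_0=\Omega$. Given $S_j$, $j<j_*$, let $w_{j,l}$ and $T_{j,l}$ be the depth and the operator (6) obtained from $\hat Q_j$, $S_j$ and level $l$.

Let $I_j=\{j+q\}$ for $j<j_1$, and $I_j=\{j+q,\dots,l_*\}$ for $j\ge j_1$. Put

$$\omega_{j,l}=K\Big(4^{-d(l-j-q)}\frac{\lambda}{n_j\delta_j}+w_0\Big), \tag{10}$$

and split $S_j$ into

$$\begin{aligned}
B_j&=\{x\in S_j:\ w_{j,l}(x)<\omega_{j,l}\text{ for some }l\in I_j\},\\
S_{j+1}&=\{x\in S_j\setminus B_j:\ T_{j,j+q}\hat P_j(x)\le\delta_{j+1}/2\},\\
A_j&=S_j\setminus(B_j\cup S_{j+1}).
\end{aligned}$$

End with $B_{j_*}=S_{j_*}$ and $A_{j_*}=\varnothing$. The *layers* $\Lambda_j=A_j\cup B_j$, $0\le j\le j_*$, partition $\Omega$. With high probability $r\asymp\delta_j$ on $A_j$, whereas on $B_j$ we only know that $r\le\delta_j$.

We next define functions $f_1,f_2$ for which $rf_1+f_2$ approximates $r\log r$.

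*Upper layers, $j\le j_1$.* Let $V_j=1/n+\delta_j/m$, and let $l(j)$ be the first level with $k_l\ge(\delta_jV_j)^{-1/(1+2s)}$. On $A_j$, let $g$ be $T_{j,l(j)}\hat P'$ clipped to $[a\delta_j,\delta_j]$. On $B_j$, let $g=\delta_j$. Following the variational formula used in [7], set

$$f_1=1+\log g,\qquad f_2=-g.$$

*Lower layers, $j>j_1$.* For $x\in B_j$, let $\Phi$ be the best approximation of degree at most $J$ to $y\log y$ on $[0,1]$. For $x\in A_j$, use the Taylor polynomial

$$\Phi(y)=y-1+\sum_{t=2}^J\frac{(1-y)^t}{t(t-1)},$$

whose error on $[a,1]$ is at most $(1-a)^J$. In both cases $|\Phi|\le1$ on $[0,1]$. Write $\Phi(y)=\sum_{t=0}^J\phi_ty^t$.

Put $l_0=j-1+q$ and $i_*=l_*-l_0$. For a measure $\nu$, collect the estimates at successive resolutions into a polynomial in $z$:

$$u_i(\nu)=\frac{T_{j-1,l_0+i}\nu(x)}{\delta_j},\qquad u(z;\nu)=u_0(\nu)+\sum_{i=1}^{i_*}\big(u_i(\nu)-u_{i-1}(\nu)\big)z^i. \tag{11}$$

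For a polynomial $F$ in $z$, let $[F]_M$ be the sum of its coefficients of degree at most $M$. Set

$$\Psi(x)=\Big[\sum_{t=0}^J\phi_t\prod_{e=1}^tu(z;\hat P^{(e)})\Big]_M,\qquad f_1=\log\delta_j,\qquad f_2=\delta_j\Psi. \tag{12}$$

The estimate $\hat D_{n,m}$ is obtained by clipping to $[0,\log L]$ the quantity

$$\tilde D=\int f_1\,d\hat P^\circ+\int f_2\,d\hat Q^\circ. \tag{13}$$

### C. Main Results

THEOREM 1: Let $\beta>0$, $d\ge1$ and $L\ge1$. For large $n$ and under (8), uniformly on $\mathcal P$,

$$\big(\mathbb E(\hat D_{n,m}-D(P\|Q))^2\big)^{1/2}\lesssim\rho(n)+m^{-1/2}.$$

Moreover, the upper bound in (3) holds for all $n,m\ge3$, with $\kappa=s(b+1)$.

*Proof:* Write $\Delta=\tau/\lambda^2+m^{-1/2}$. The properties of the partition that we need are collected in a lemma, proved in Appendix I.

LEMMA 4: For a suitable $C_0$, with probability $1-O(1/n)$ over the samples $(\hat Q_j,\hat P_j)_{j<j_*}$, the following hold for every $j<j_*$, every $l\ge0$ and every level-$l$ cube $C$.

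- **a)** For all $w>0$, $Q\{x\in S_j\cap C:w_{j,l}(x)<w\}\le8p(w+w_0)$. Also,
$$\int_{S_j\cap C\cap\{w_{j,l}>0\}}\frac{dQ}{w_{j,l}}\lesssim\lambda.$$
- **b)** If $x\in S_j$ has depth $w=w_{j,l}(x)>0$, and $\hat P$ is an independent Poisson sample of intensity $t$, then
$$|T_{j,l}P(x)-r(x)|\le(p+1)\delta_l+p\delta_j\sqrt{w_0/w},\qquad \operatorname{Var}T_{j,l}\hat P(x)\le\frac{2p^2\delta_j}{tw}.$$
- **c)** We have $r\le\delta_j$ on $S_j$, also for $j=j_*$, and $r\ge a\delta_j$ on $A_j$.

Because the estimate is clipped, the exceptional event adds $O(1/n)$ to its mean squared error. From now on we condition on samples for which Lemma 4 holds. It suffices to bound the error of $\tilde D$.

We first bound the sets $B_j$. By **a)**, (7) and (10), for $j<j_*$,

$$\delta_jQ(B_j)\lesssim\delta_j\sum_{l\in I_j}k_l\omega_{j,l}\lesssim\tau(j_*-j)^22^{-d(j_*-j)}+\delta_jw_0k_{\max I_j}.$$

For $j<j_1$ the last term is $O(w_0(1+k\tau))$, since $\delta_jk_j$ is geometric in $j$. For $j\ge j_1$ it is $O(\tau\lambda^{\alpha+\gamma+2-b})$. By (8) and (9), these terms sum to $O(\Delta)$. Since $2^{-d(j_*-j_1)}\asymp\lambda^{-\alpha/s}$, $\alpha/s>4$ and $\delta_{j_*}\asymp\tau$, we obtain

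$$\sum_{j\le j_1}\delta_jQ(B_j)\lesssim\Delta,\qquad \sum_{j\le j_*}\delta_jQ(B_j)\lesssim\tau+\Delta. \tag{14}$$

With $y=r/\delta_j$ on $\Lambda_j$, the error decomposes as

$$\begin{aligned}
\tilde D-D(P\|Q)={}&-\sum_{j\le j_1}\int_{\Lambda_j}\Big(r\log\frac rg-r+g\Big)dQ\\
&+\sum_{j>j_1}\delta_j\int_{\Lambda_j}(\Psi-y\log y)\,dQ\\
&+\Big(\int f_1\,d(\hat P^\circ-P)+\int f_2\,d(\hat Q^\circ-Q)\Big).
\end{aligned} \tag{15}$$

We show that each of the three lines has root mean square $O(\Delta)$.

**Term 1:** (Upper layers) The integrand is nonnegative. On $B_j$ it is at most $\delta_j$, so (14) handles these sets. On $A_j$ it is at most

$$(r-g)^2/g\lesssim(r-g)^2/\delta_j\le\delta_j.$$

Fix $j$ and put $l=l(j)$. The points of depth zero have mass $O(k_lw_0)$. Consider $x\in A_j$ of depth $w>0$, and let $\xi=T_{j,l}(\hat P'-P)(x)$. By **c)**, clipping does not increase the distance to $r(x)$. Hence **b)** gives

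$$(r-g)^2\lesssim\delta_l^2+\delta_j^2w_0/w+\min\{\xi^2,\delta_j^2\}.$$

The variable $\xi$ is a centered Poisson integral with variance $\sigma^2\lesssim\delta_j/(nw)$ and integrand bounded by $8p/(nw)$. Therefore

$$\mathbb E\xi^4\le3\sigma^4+\big(8p/(nw)\big)^2\sigma^2.$$

If $n\delta_jw\ge1$, this is $O((\delta_j/(nw))^2)$. Otherwise $\delta_j^2\le\delta_j/(nw)$. In both cases $\min\{\xi^2,\delta_j^2\}$ has root mean square $O(\delta_j/(nw))$.

By Minkowski's inequality and **a)**, the integral over $A_j$ has root mean square at most a constant times

$$\frac{\delta_l^2}{\delta_j}+\lambda k_l\Big(\frac1n+\delta_jw_0\Big)\lesssim\lambda^3\delta_j^{-\frac1{1+2s}}V_j^{\frac{2s}{1+2s}}
\lesssim\lambda^3\Big(\delta_j^{-\frac1{1+2s}}n^{-\frac{2s}{1+2s}}+\delta_j^{\frac{2s-1}{1+2s}}m^{-\frac{2s}{1+2s}}\Big).$$

The first term in the last parentheses is at most $\tau(\tau/\delta_j)^{1/(1+2s)}\le\tau\lambda^{-6}$. For the second, (8) gives $m^{-s}\le\tau\lambda^{-6}\le\delta_j$. If $s\le1/2$, that term is consequently at most $m^{-s}\le\tau\lambda^{-6}$. If $s>1/2$, it is $O(m^{-2s/(1+2s)})$, which is smaller than $m^{-1/2}$ by a power of $n$. Summing over $O(\lambda)$ layers gives $O(\Delta)$.

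**Term 2:** (Lower layers) Fix $j>j_1$ and $x\in\Lambda_j$, and write $\bar w_i(x)=w_{j-1,l_0+i}(x)$. Since $x\in S_{j-1}\setminus B_{j-1}$,

$$\bar w_i(x)\gtrsim4^{-di}\frac{\lambda}{n\delta_j}\gtrsim\frac{\lambda^{-\alpha-2\gamma}}k,\qquad 0\le i\le i_*. \tag{16}$$

*The mean.* By (9), (16) and the choice of $b$, we have $\sqrt{w_0/\bar w_i}\lesssim\lambda^{-\alpha-4}$. Hence $\delta_{j-1}\sqrt{w_0/\bar w_i}\lesssim\delta_{l_*}$, and **b)** yields

$$|u_i(P)-y|\lesssim2^{-i\beta},\qquad |u(1;P)-y|\lesssim\frac{\tau}{\lambda^4\delta_j}. \tag{17}$$

It follows that $|u(z;P)|\lesssim1$ on the complex disc $|z|\le2^{\beta/2}$. By Lemma 2 iv), $|\Phi(u(z;P))|\le e^{C'J}$ on this disc, for a constant $C'$.

The factors in each product in (12) are independent, so

$$\mathbb E\Psi(x)=[\Phi(u(z;P))]_M.$$

Cauchy's estimate for the omitted coefficients gives

$$|\mathbb E\Psi(x)-\Phi(u(1;P))|\le e^{C'J}\sum_{i>M}2^{-i\beta/2}\lesssim e^{-J},$$

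where we have chosen $C_1=2(C'+1)/(\beta\log2)$.

Next expand $\Phi$ at $y\in[0,1]$. Iterating the derivative bound in Lemma 2 iv) and using (17),

$$|\Phi(u(1;P))-\Phi(y)|\le e^{2J^2|u(1;P)-y|}-1\lesssim\frac{\tau}{\lambda^2\delta_j}.$$

Finally, $|\Phi(y)-y\log y|$ is $O(J^{-2})$ on $B_j$ and at most $(1-a)^J$ on $A_j$. Since $\delta_j<\tau\lambda^\alpha$, the absolute value of the mean of Term 2 is at most a constant times

$$J^{-2}\sum_j\delta_jQ(B_j)+\tau\lambda^\alpha\big((1-a)^J+e^{-J}\big)+\frac{\tau}{\lambda^2}.$$

By (14), this is $O(\Delta)$ for any fixed $c_0>0$.

*The variance.* Let $|z|=8^{-d}$. The coefficient of $u_i$ in (11) has modulus at most $2\cdot8^{-di}$. Each $\hat P^{(e)}$ has intensity at least $n/(8\lambda)$. By the Cauchy–Schwarz inequality, **b)** and (16),

$$\operatorname{Var}u(z;\hat P^{(e)})\lesssim v(x):=\sum_{i=0}^{i_*}8^{-di}\frac{\lambda}{n\delta_j\bar w_i(x)}\lesssim1.$$

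A product of $t$ independent variables with common mean $\mu$ and variance $\sigma^2$ has variance

$$(|\mu|^2+\sigma^2)^t-|\mu|^{2t}\le t\sigma^2(|\mu|^2+\sigma^2)^{t-1}.$$

Thus the polynomial inside the brackets in (12) has standard deviation at most $e^{O(J)}\sqrt{v(x)}$ on this circle. Recovering its first $M+1$ coefficients by Cauchy's formula costs a factor of at most $(M+1)8^{dM}$. Consequently

$$\operatorname{Var}\Psi(x)\le e^{C_2J}v(x), \tag{18}$$

where $C_2>0$ does not depend on $c_0$. Choose $c_0\le1$ so that $c_0C_2\le1/(2+2s)$. Then $e^{C_2J}/k$ decreases at least as fast as a power of $n$.

For a level-$l_0$ cube $C$, applying **a)** to its subcubes gives

$$\int_{C\cap\Lambda_j}v\,dQ\lesssim\sum_i8^{-di}2^{di}\frac{\lambda^2}{n\delta_j}\lesssim\frac{\lambda^2}{n\delta_j}.$$

On $C\cap\Lambda_j$, the function $\Psi$ uses only Poisson points in $C$, so different cubes contribute independently. By (18) and the Cauchy–Schwarz inequality,

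$$\operatorname{Var}\Big(\delta_j\int_{\Lambda_j}\Psi\,dQ\Big)\le\delta_j^2e^{C_2J}\sum_CQ(C)\int_{C\cap\Lambda_j}v\,dQ\lesssim\tau^2\lambda^{\alpha+1}\frac{e^{C_2J}}k.$$

The standard deviations of the $O(\lambda)$ layers therefore sum to $o(\tau/\lambda^2)$.

**Term 3:** (Final averaging) On $\Lambda_j$ we have $r\le\delta_j\le L_1$ and $|f_1|\lesssim1+|\log\delta_j|$. Hence $\int f_1^2dP\lesssim1$. On the upper layers $f_2$ is bounded. On the lower layers, the bounds on the mean and variance of $\Psi$ give $\mathbb Ef_2^2\lesssim\tau^2\lambda^{2\alpha}e^{C_2J}$.

The samples $\hat P^\circ,\hat Q^\circ$ are independent of $f_1,f_2$. Since $k\le m\le n$, the mean square of Term 3 is at most a constant times

$$\frac1n+\frac1m+\tau^2\lambda^{2\alpha}\frac{e^{C_2J}}{k}\lesssim\Delta^2.$$

This proves the first assertion.

For the second, we may assume that $n$ and $m$ are both large, since $D(P\|Q)$ is bounded. Keep only

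$$n'=\min\big\{n,\lfloor(m/(\log m)^{b+1})^{1+s}\rfloor\big\},\qquad m'=\min\{m,n'\}$$

observations. These sizes satisfy (8). Moreover,

$$\rho(n')\lesssim\rho(n)+m^{-s}(\log m)^{s(b+1)},\qquad (m')^{-1/2}\lesssim n^{-1/2}+m^{-1/2}.$$

The first assertion now gives the upper bound in (3). ■

REMARK 1: The truncation in (12) is what produces the exact logarithmic factor. Evaluating all $J$ factors at the finest resolution would give a variance factor $\exp(O(J\log\log n))$. Bounding the sum of their levels reduces it to $\exp(O(J))$, and Hölder smoothness makes the omitted terms negligible.

The next result shows that no other estimate does better, apart from the logarithmic factor in the last term of (3).

THEOREM 2: There is $L_0=L_0(\beta,d)$ such that the lower bound in (3) holds for all $L\ge L_0$ and $n,m\ge3$. It holds even among pairs with Lebesgue densities. The lower bound $\rho(n)+n^{-1/2}$ holds even when $Q$ is known to be uniform.

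The last assertion is known [11], [12]. Appendix II proves all the terms.

## III. Applications

### A. Sample Sizes for Which the Rate Is Exact

THEOREM 3: Let $L\ge L_0$ and $n,m\ge3$. If either $\beta>d/2$ or $m\ge n^{d/(\beta+d)}(\log n)^b$, then

$$R(n,m)\asymp\rho(n)+n^{-1/2}+m^{-1/2}.$$

In particular, for every $\beta>0$ and $d\ge1$,

$$R(n,n)\asymp n^{-\beta/(\beta+d)}(\log n)^{-(\beta+2d)/(\beta+d)}+n^{-1/2},$$

and $R(n,n)\asymp n^{-1/2}$ if and only if $\beta\ge d$.

*Proof:* Theorem 2 gives the lower bounds. If $\beta>d/2$, the last term in the upper bound of (3) is $O(m^{-1/2})$. Under the other condition, $(n,\min\{m,n\})$ satisfies (8) for large $n$, so the first assertion of Theorem 1 applies. The pair $(n,n)$ also satisfies (8) for large $n$. Bounded values of $n$ are absorbed in the constants. ■

REMARK 2: The two samples play different roles. Up to logarithmic factors, accuracy $\epsilon$ requires, and is achieved with,

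$$n=\epsilon^{-\max\{2,\,1+d/\beta\}},\qquad m=\epsilon^{-\max\{2,\,d/\beta\}}.$$

For $\beta<d$, the reference sample can therefore be polynomially smaller than the other sample. If $n\to\infty$ first, as in [3], the error is $m^{-\min\{1/2,\,\beta/d\}}$ up to logarithmic factors.

REMARK 3: We have not determined the exact logarithmic factor when $\beta\le d/2$ and $m<n^{d/(\beta+d)}(\log n)^b$. The estimate also requires $\beta$ and $L$ to be known.

### B. Differential Entropy

THEOREM 4: Let $\beta>0$, $d\ge1$ and $L\ge L_0$. Over probability densities $f\in\mathcal H(\beta,L)$, the minimax root mean squared error for estimating $-\int f\log f$ from $n$ independent observations is of order $\rho(n)+n^{-1/2}$.

*Proof:* Simulate $n$ uniform observations and apply Theorem 3 with $Q$ uniform. The lower bound is the last assertion of Theorem 2. ■

REMARK 4: The Hölder lower bound of [11], [12] is thus sharp for every $\beta$. Comparing Theorems 3 and 4 shows that, with equal sample sizes, an arbitrary unknown reference costs only a constant factor over a known uniform one.

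## Appendix I: Proof of Lemma 4

We use induction on $j$, starting from $r\le L\le\delta_0$. Condition on the samples that determine $S_j$, and suppose that $r\le\delta_j$ there.

Consider all sets

$$C\cap\{\pi>0\}\cap S_j\cap\{r>t\},$$

where $C$ is a dyadic cube, $\deg\pi<\beta$ and $t\in\mathbb R$. The sets $S_j\cap\{r>t\}$ are nested, so this class has VC dimension bounded in terms of $\beta$ and $d$. It contains all the caps used at step $j$. The sample $\hat Q_j$ has size of order $m/\lambda$. For large $C_0$, Lemma 1 therefore gives (4) with $w=w_0$, except with probability $n^{-2}$. Assume that (4) holds.

*Part a).* For $w'\in W$, the points of $S_j\cap C$ that are not $w'$-covered lie in $2p$ caps of empirical mass less than $w'$. By (4), their total $Q$-mass is at most $4pw'$.

Given $w>0$, take the smallest $w'\in W$ with $w'\ge w$. Then $w'\le2w+w_0$, and a point of depth less than $w$ is not $w'$-covered. If no such $w'$ exists, then $w>1/2$ and the claimed bound is trivial.

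In particular, the points of depth exactly $w\in W$ have mass $O(w)$. The integral bound follows because $|W|\lesssim\lambda$.

*Part b).* Apply (5) to the polynomial approximating $r$ on the cube containing $x$. This gives

$$\Big|\sum_i\frac{c_i(x)}{\hat Q_j(H_i)}\int_{H_i}r\,d\hat Q_j-r(x)\Big|\le(p+1)\delta_l.$$

Integrating (4) for $H_i\cap\{r>t\}$ over $0\le t\le\delta_j$ gives

$$\Big|P(H_i)-\int_{H_i}r\,d\hat Q_j\Big|\le\delta_j\sqrt{w_0\hat Q_j(H_i)}.$$

As $\hat Q_j(H_i)\ge w$, the bias bound follows. Also,

$$P(H_i)\le\delta_jQ(H_i)\le2\delta_j\hat Q_j(H_i). \tag{19}$$

Each of the at most $p$ terms in $T_{j,l}\hat P(x)$ thus has variance at most $2\delta_j/(tw)$, which proves the variance bound.

*Part c).* Put $\theta=a/(3p)$, so that $K=30/\theta^2$. Consider a cap $H$ selected at level $j+q$ with $\hat Q_j(H)\ge\omega_{j,j+q}$. The number $N_H=n_j\delta_j\hat Q_j(H)$ is at least $K\lambda$. By (19), the count $n_j\hat P_j(H)$ is Poisson with mean at most $2N_H$. Bernstein's inequality gives

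$$\mathbb P\big(|\hat P_j(H)-P(H)|>\theta\delta_j\hat Q_j(H)\big)\le2e^{-\theta^2N_H/6}\le2n^{-5}.$$

For large $n$ there are at most $p|W|k_{j+q}\le n^2$ such caps. Hence, except with probability $2n^{-3}$, every $x\in S_j\setminus B_j$ satisfies

$$|T_{j,j+q}\hat P_j(x)-r(x)|\le(p+1)\delta_{j+q}+\frac{p\delta_j}{\sqrt K}+p\theta\delta_j\le a\delta_j=\frac{\delta_{j+1}}4.$$

Therefore $r\le\delta_{j+1}$ on $S_{j+1}$ and $r\ge a\delta_j$ on $A_j$. This completes the induction. The exceptional probabilities sum to $O(\lambda n^{-2})$. ■

## Appendix II: Proof of Theorem 2

We bound the four terms separately. By monotonicity of the risk, it suffices to treat large values of the relevant sample size.

**Parametric terms.** Let $h_t(x)=1+t\cos(2\pi x_1)$. The functions $t\mapsto\int h_t\log h_t$ and $t\mapsto-\int\log h_t$ are strictly convex with minimum at zero. Their slopes are therefore bounded away from zero on $[1/4,1/2]$.

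Take $Q$ uniform and $P$ with density $h_t$, and compare $t=1/4$ with $t=1/4+n^{-1/2}/4$. The $\chi^2$ divergence between the two densities is $O(1/n)$, so Le Cam's two-point bound gives $n^{-1/2}$. Exchanging the roles of $P$ and $Q$ gives $m^{-1/2}$. For large $L_0$, both $h_t$ and $1/h_t$ belong to $\mathcal H(\beta,L_0)$.

**A common reduction.** Suppose that two laws of $\theta\in[0,1]$ have equal moments up to order $J$, and that $0\le\mu\le J/(2e^2)$. Expand the probability vector of $\mathrm{Poisson}(\mu\theta)$ in powers of $\theta$. The coefficient of $\theta^i$ has $\ell_1$ norm $(2\mu)^i/i!$. The total variation distance between the two Poisson mixtures is thus at most

$$\sum_{i>J}\frac{(2\mu)^i}{i!}\le\sum_{i>J}e^{-i}\le e^{-J}. \tag{20}$$

We will construct two priors under which the data laws have total variation distance $o(1)$. Under each, with probability tending to one, the pair belongs to $\mathcal P$ and its divergence is within $o(G)$ of a constant. The two constants will differ by $G$. An estimate with risk at most $G/10$ would then distinguish the priors with each error probability at most $0.09+o(1)$, by Markov's inequality. This is impossible, so $R\gtrsim G$.

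In these constructions a sample of size $n$ may be replaced by a Poisson process of total mass at least $2n$. With probability tending to one, such a process supplies $n$ independent observations of its normalized mean measure. The same holds for $m$.

Fix a smooth $0\le\chi\le1$, supported inside the unit cube and equal to one on $[1/3,2/3]^d$. For an even integer $1/h$, divide $\{x_1\le1/2\}$ into $N=h^{-d}/2$ cubes of side $h$. Let $\chi_1,\dots,\chi_N$ be the rescaled copies of $\chi$ on these cubes, and let $\chi_0$ be its copy on $[1/2,1]^d$. Put $\varepsilon=h^\beta$. Nonnegative combinations of these functions, with coefficient $O(1)$ on $\chi_0$ and $O(\varepsilon)$ on the others, have Hölder norm bounded independently of $h$. We choose $L_0$ to accommodate the two families below.

**The term $\rho(n)$.** Let $J=\lceil2\log n\rceil$. Take the largest admissible $h$ with $2nh^{\beta+d}\le J/(2e^2)$, so that $\varepsilon\asymp(\log n/n)^{s/(1+s)}$. By Lemma 2 i) and iii), there are two laws on $[0,1]$ with $J$ matching moments whose means of $\theta\log\theta$ differ by a quantity of order $J^{-2}$. Draw $\theta_1,\dots,\theta_N$ independently from one of them.

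Let $Q$ be uniform, and set

$$\tilde r=\frac{\chi_0}{\int\chi_0}+\varepsilon\sum_{i=1}^N\theta_i\chi_i,\qquad Z=\int\tilde r\in[1,2],\qquad r=\tilde r/Z.$$

Then $D(P\|Q)=I/Z-\log Z$, where

$$I=\int\tilde r\log\tilde r=\text{const}+\varepsilon h^d\sum_i\Big(\theta_i\log\theta_i\int\chi+\theta_i\int\chi\log(\varepsilon\chi)\Big).$$

The means of $Z$ agree under the two priors, and the means of $I$ differ by order $\varepsilon/J^2$. Both variables have standard deviation $O(\varepsilon\log(1/\varepsilon)N^{-1/2})=o(\varepsilon/J^2)$. Thus $G\asymp\varepsilon/J^2\asymp\rho(n)$.

For a Poisson process with intensity function $2n\tilde r$, the counts in the $N$ cubes are sufficient. By (20), the total variation distance between the data laws is at most $Ne^{-J}\to0$. The reference sample has the same law under both priors. This proves the bound.

**The term $(m\log m)^{-s}$.** We may assume $s<1/2$, since otherwise $m^{-1/2}$ dominates. Let $J=\lceil2\log m\rceil$ and $t_0=J^{-2}$. Take the largest admissible $h$ with $N\ge4e^2mJ$, so that $\varepsilon\asymp(m\log m)^{-s}$.

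We start from the priors used for support size estimation in [17]. By Lemma 2 ii) and iii), there are two laws on $[t_0,1]$ with $J$ matching moments whose means of $t_0/t$ differ by at least $1/12$. Multiply each law by $t_0/t$ and place the remaining mass at zero. The new laws have $J$ matching moments and mean $t_0$, and their masses at zero differ by at least $1/12$.

Put $\zeta=e^{-24}$ and $\theta=(\zeta t_0+t)/2\in(0,1]$. The moments of $\theta$ still match up to order $J$, and

$$\mathbb E\log(2\theta/t_0)=\mathbb P(t=0)\log\zeta+\mathbb E\big[\log(\zeta+t/t_0);\,t\ge t_0\big].$$

The last expectation lies in $[0,1]$. Hence the two means of $\log\theta$ differ by at least one.

Draw $\theta_1,\dots,\theta_N$ independently from one of these laws. For $0\le i\le N$, let $U_i$ be uniform on the central cube on which $\chi_i=1$. Define

$$\tilde Q=U_0+\sum_{i=1}^N\frac{\theta_i}{Nt_0}U_i,\qquad \tilde P=U_0+\frac{\zeta\varepsilon}{2N}\sum_{i=1}^NU_i.$$

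Let $Z$ and $Z'$ be their total masses, and put $Q=\tilde Q/Z$ and $P=\tilde P/Z'$. The measure $P$ does not depend on the $\theta_i$. A version of the ratio is

$$r=\frac Z{Z'}\Big(\chi_0+\sum_i\frac{\zeta\varepsilon t_0}{2\theta_i}\chi_i\Big),$$

and each coefficient in the sum is at most $\varepsilon$.

Under either prior, $Z$ has mean $(3+\zeta)/2$ and variance at most $1/(Nt_0)\asymp(\log m)/m=o(\varepsilon^2)$. With probability tending to one we therefore have $Z\le3$, and hence $(P,Q)\in\mathcal P$. Moreover,

$$D(P\|Q)=\log\frac Z{Z'}+\frac{\zeta\varepsilon}{2NZ'}\sum_i\log\frac{\zeta\varepsilon t_0}{2\theta_i}.$$

In probability, the first term is within $o(\varepsilon)$ of the same constant under both priors. The means of the second differ by at least a constant times $\varepsilon$, and its standard deviation is $O(\varepsilon N^{-1/2}\log J)$. Thus $G\gtrsim\varepsilon$.

For a Poisson process with mean measure $2m\tilde Q$, the cube counts are sufficient. Their means are $\mu\theta_i$, where $\mu=2m/(Nt_0)\le J/(2e^2)$. By (20), the data laws are within $Ne^{-J}\to0$ in total variation. This proves the last term. ■

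## References

[1] T. M. Cover and J. A. Thomas, *Elements of Information Theory*. New York: Wiley, 1991.

[2] Q. Wang, S. R. Kulkarni, and S. Verdú, "Divergence estimation of continuous distributions based on data-dependent partitions," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[3] J. Silva and S. Narayanan, "Universal consistency of data-driven partitions for divergence estimation," in *Proc. IEEE Int. Symp. Inf. Theory*, 2007.

[4] J. Silva and S. Narayanan, "Information divergence estimation based on data-dependent partitions," *J. Statist. Plann. Inference*, vol. 140, 2010.

[5] T. B. Berrett and R. J. Samworth, "Efficient functional estimation and the super-oracle phenomenon," *Ann. Statist.*, vol. 51, 2023.

[6] P. Zhao and L. Lai, "Minimax optimal estimation of KL divergence for continuous distributions," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[7] X. Nguyen, M. J. Wainwright, and M. I. Jordan, "Estimating divergence functionals and the likelihood ratio by convex risk minimization," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

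[8] H. Holzmann and A. Meister, "Local polynomial density ratio estimation," arXiv:2609.38412, 2026.

[9] Y. Bu, S. Zou, Y. Liang, and V. V. Veeravalli, "Estimation of KL divergence: Optimal minimax rate," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[10] Y. Han, J. Jiao, and T. Weissman, "Minimax rate-optimal estimation of divergences between discrete distributions," arXiv:1605.09124, 2016.

[11] Y. Han, J. Jiao, T. Weissman, and Y. Wu, "Optimal rates of entropy estimation over Lipschitz balls," *Ann. Statist.*, vol. 48, 2020.

[12] J. Jiao, W. Gao, and Y. Han, "The nearest neighbor information estimator is adaptively near minimax rate-optimal," in *Advances in Neural Information Processing Systems*, 2018.

[13] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *J. Comput. System Sci.*, vol. 74, 2008.

[14] G. Kerkyacharian and D. Picard, "Estimating nonquadratic functionals of a density using Haar wavelets," *Ann. Statist.*, vol. 24, 1996.

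[15] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Related Fields*, vol. 113, 1999.

[16] Y. Wu and P. Yang, "Minimax rates of entropy estimation on large alphabets via best polynomial approximation," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[17] Y. Wu and P. Yang, "Chebyshev polynomials, moment matching, and optimal estimation of the unseen," *Ann. Statist.*, vol. 47, 2019.

[18] S. Boucheron, O. Bousquet, and G. Lugosi, "Theory of classification: A survey of some recent advances," *ESAIM Probab. Stat.*, vol. 9, 2005.

[19] A. F. Timan, *Theory of Approximation of Functions of a Real Variable*. Oxford: Pergamon, 1963.
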